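\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathrm{F}}}
\newcommand{\bsum}[1]{\|#1\|_{\mathrm{F},1}}
\newcommand{\bmax}[1]{\|#1\|_{\mathrm{F},\infty}}

\title{\bf A projection proof of consistency for the additive
graphical model for discrete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tao, Li and Xue on the uniqueness and
the entrywise convergence rate of the D-trace group-Lasso estimator of a discrete
additive graphical model. We show that projecting any matrix onto the true graph,
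orthogonally for the sample Hessian, strictly lowers the objective function unless
the matrix is already supported on that graph. This yields existence, uniqueness
and the absence of false edges together, and replaces the primal-dual witness
construction. The proof uses only linear algebra and Hoeffding's inequality. It
keeps the sample size condition, the tuning parameter and the probability bound of
the original theorem, with their numerical constants. It also covers smaller tuning
parameters, for which the factor $m^{5/2}$ in the rate becomes $m^2$, where $m+1$
is the number of labels at a node.
\end{abstract}

\section{Introduction}

Graphical models record the dependence among the components of a random vector
$X=(X^1,\cdots,X^p)^\top$ in an undirected graph
$\mathcal{G}=\{\mathsf{V},\mathcal{E}\}$ on $\mathsf{V}=\{1,\cdots,p\}$. For
$X\in\{0,1,\cdots,m\}^p$, \citet{tao} proposed the discrete additive semi-graphoid
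model (DASG), in which a missing edge stands for the additive conditional
independence (ACI) of \citet{li}. The edge set is then the block support of an
$mp\times mp$ precision matrix. They estimated this matrix by adding a group-Lasso
penalty to the D-trace loss of \citet{zhang}. Their main theorem (Theorem 6 of the
arXiv version) states that, under an irrepresentable condition and with high
probability, the estimator is unique and has entrywise error of order
$m^{5/2}d\sqrt{\log(mp)/n}$, where $d$ is the maximum degree.

A proof has to overcome two difficulties. When $p>n$, the sample Hessian is
singular, so the objective function need not be strictly convex or even bounded
below. In addition, the irrepresentable condition is imposed on the population
Hessian, while the estimator is computed from the sample Hessian.

The usual tool for such theorems is the primal-dual witness construction
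\citep{wainwright,ravikumar}. One shows that the problem restricted to the true
support is well posed, bounds the error of its solution, extends its subgradient to
the other coordinates, verifies strict dual feasibility, and then argues that no
other solution exists. For the D-trace loss, \citet{zhang} carried this out by
expanding the inverse of the restricted sample Hessian and transferring the
irrepresentable condition to the sample. \citet{lin} treated more general quadratic
losses by regarding the error in the Hessian as a remainder term, and
\citet{dettling} adapted their proof. \citet{lee} gave an abstract version that
includes group penalties, with conditions on the sample Hessian and an $\ell_2$
error bound. These are the arguments with which we compare ours. The proof of
\citet{tao} itself is in a supplement that is not part of the arXiv text, and we
have not consulted it.

Our argument runs as follows. We write an arbitrary symmetric matrix as $A+B$, where
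$A$ is supported on the true graph and $B$ is orthogonal, for the sample Hessian, to
all matrices with that support. We then show that the objective function $F$
satisfies
\begin{equation}\label{idea}
F(A+B)\geqslant F(A)+c\,\|B\|
\end{equation}
for some $c>0$. Orthogonality removes the cross term in the quadratic loss. Applied
to two test matrices, it also controls the linear term and the penalty. Both test
matrices are obtained from the population Hessian, so the irrepresentable condition
is used as it stands. By \eqref{idea} the estimator exists, is unique and is sparse,
and its error is then read off from one scalar inequality.

Several ingredients have precedents in sparse regression. The closest is
\citet[Lemmas 6.1 and 6.2]{geer}, who used the projection onto the active variables
to exclude false positives for the noiseless Lasso. They started from the
Karush--Kuhn--Tucker equations of a given minimizer, and assumed invertibility on the
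support and irrepresentability for the Gram matrix that appears in the loss.
\citet{tropp04,tropp06} used the fact that, under such a condition, re-expressing a
signal through the active variables reduces its $\ell_1$-norm. Our
Lemma~\ref{residual} is a variant of the null space property \citep[see][]{cohen},
and its second test matrix is the block analogue of the vector used by
\citet{fuchs}. Treating the Hessian error as a remainder follows \citet{lin}. Our
contribution is to obtain \eqref{idea} directly from the population condition, which
settles both difficulties above in one step.

Section~\ref{s2} describes the model and the estimator. Section~\ref{s3} presents
the projection argument, which is deterministic. Section~\ref{s4} derives the
theorem of \citet{tao} and two corollaries. Complete proofs follow in the
supplementary material at the end of the article; they use no result of \citet{tao}.

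\section{Penalized estimation of the DASG}\label{s2}

We express the model through a precision matrix in Subsection 2.1, and write the
objective function in terms of its Hessian in Subsection 2.2.

\subsection{Vertex representation}

Let $V(x)\in\{0,1\}^m$ list the indicators of $x=1,\cdots,x=m$, and let
$Y\in\{0,1\}^{mp}$ stack $V(X^1),\cdots,V(X^p)$. Given an i.i.d.\ sample of size
$n$, with sample average $E_n$, put
\[
\Sigma:=\mathrm{var}(Y),\qquad \hat\Sigma:=E_n(YY^\top)-E_n(Y)E_n(Y)^\top .
\]
\begin{assumption}\label{nondeg}
The matrix $\Sigma$ is invertible.
\end{assumption}
Let $\Theta^*:=\Sigma^{-1}$. In the notation of \citet{tao}, the matrices $\Sigma$,
$\hat\Sigma$ and $\Theta^*$ are $[\Sigma_{XX}]_{\mathrm v}$,
$[\hat\Sigma_{XX}]_{\mathrm v}$ and $[\Theta_{XX}]_{\mathrm v}$. For
$e=(i,j)\in\mathsf{V}\times\mathsf{V}$, let $[e]=[i,j]$ index the $(i,j)$-th
$m\times m$ block of an $mp\times mp$ matrix. For a set $T$ of pairs, let
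$[T]:=\bigcup_{e\in T}[e]$.

The centered coordinates of $V(X^k)$ span all centered functions of $X^k$. Hence ACI
of $X^i$ and $X^j$ given the other nodes means that the residuals of $V(X^i)$ and
$V(X^j)$, after linear regression on the other $V(X^k)$, are uncorrelated. The joint
covariance matrix of these residuals is the inverse of the corresponding
$2m\times 2m$ principal submatrix of $\Theta^*$. Thus ACI amounts to
$\Theta^*_{[i,j]}=0$, and for a DASG,
\[
\cS:=\{e:\Theta^*_{[e]}\ne0\}=\mathcal{E}\cup\{(i,i):i\in\mathsf{V}\}.
\]
We denote the maximum degree of $\mathcal{G}$ by $d$.

\subsection{Group penalized D-trace loss}

For a matrix $A$, let $\|A\|_\infty:=\max_{a,b}|A_{ab}|$ and
$\|A\|_{1,\infty}:=\max_a\sum_b|A_{ab}|$. The Frobenius inner product and norm carry
the subscript F. On $\mathbb{R}^{mp\times mp}$ we also use the block norms
$\bsum{A}:=\sum_e\|A_{[e]}\|_{\mathrm F}$ and
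$\bmax{A}:=\max_e\|A_{[e]}\|_{\mathrm F}$, where $e$ ranges over all of
$\mathsf{V}\times\mathsf{V}$. They satisfy
\begin{equation}\label{norms}
|\ip{A}{B}|\leqslant\bmax{A}\bsum{B},\qquad
\|A\|_\infty\leqslant\bmax{A}\leqslant m\|A\|_\infty .
\end{equation}
We write $A_T$ for $A$ with the blocks outside $T$ set to zero.

For $\lambda>0$, the estimator $\hat\Theta$ minimizes, over symmetric matrices
$\Theta$,
\begin{equation}\label{obj}
F(\Theta):=\tfrac12\ip{\Theta^2}{\hat\Sigma}-\tr(\Theta)+\lambda P(\Theta),
\qquad P(\Theta):=\sum_{i\ne j}\|\Theta_{[i,j]}\|_{\mathrm F}.
\end{equation}
The population and sample Hessians are the linear maps
\[
\Gamma(A):=\tfrac12(\Sigma A+A\Sigma),\qquad
\hat\Gamma(A):=\tfrac12(\hat\Sigma A+A\hat\Sigma).
\]
Both are self-adjoint and preserve symmetry, $\Gamma$ is positive definite, and
$\hat\Gamma$ is positive semidefinite. Note that $\Gamma(\Theta^*)=I$. The first
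term of \eqref{obj} equals $\frac12Q(\Theta,\Theta)$, where
$Q(A,B):=\ip{\hat\Gamma(A)}{B}$.

\section{Projection onto the true graph}\label{s3}

Identify $\Gamma$ with its matrix $\frac12(\Sigma\otimes I+I\otimes\Sigma)$, whose
principal submatrices are invertible, and let
\[
\Upsilon:=\Gamma_{[\cS^c],[\cS]}(\Gamma_{[\cS],[\cS]})^{-1},\qquad
\kappa_\Gamma:=\|(\Gamma_{[\cS],[\cS]})^{-1}\|_{1,\infty},\qquad
\kappa_\Sigma:=\|\Sigma\|_{1,\infty}.
\]
The irrepresentable condition of \citet{tao} is the following, with an empty maximum
read as $0$.
\begin{assumption}\label{irrep}
$\displaystyle\gamma:=1-\max_{e\in\cS^c}
\Big\{\sum_{f\in[e]}\Big(\sum_{e'\in\cS}\|\Upsilon_{f,[e']}\|_2\Big)^2\Big\}^{1/2}>0.$
\end{assumption}

Assumptions \ref{nondeg} and \ref{irrep} are in force from now on. Let $\cM$ be the
space of symmetric matrices $A$ with $A_{\cS^c}=0$. It contains $I$ and $\Theta^*$.
We measure the sampling error by the single number
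\[
\eta:=\kappa_\Gamma\,m^2(d+1)\,\|\hat\Sigma-\Sigma\|_\infty .
\]
The first lemma restates the definitions of $\kappa_\Gamma$, $\gamma$ and $\eta$ as
inequalities.

\begin{lemma}\label{defs}
Every $A\in\cM$ satisfies
\begin{enumerate}
\item[(a)] $\|A\|_\infty\leqslant\kappa_\Gamma\|\Gamma(A)_{\cS}\|_\infty$,
\item[(b)] $\bmax{\Gamma(A)_{\cS^c}}\leqslant(1-\gamma)\bmax{\Gamma(A)_{\cS}}$,
\item[(c)] $\bmax{\hat\Gamma(A)-\Gamma(A)}\leqslant\eta\,\|\Gamma(A)_{\cS}\|_\infty$.
\end{enumerate}
\end{lemma}

Let $\cM^\perp$ consist of the symmetric matrices $B$ with $Q(A,B)=0$ for all
$A\in\cM$. The next lemma is the key step. It says that such a matrix has a small
trace and carries more than half of its norm outside $\cS$.

\begin{lemma}\label{residual}
If $\eta\leqslant\gamma/4$, then every $B\in\cM^\perp$ satisfies
\[
|\tr(B)|\leqslant\eta\,\bsum{B},\qquad
\bsum{B_{\cS^c}}-\bsum{B_{\cS}}\geqslant\frac{\gamma}{4}\,\bsum{B}.
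\]
\end{lemma}

For small $\eta$, adding $B$ to a member of $\cM$ therefore costs more in the
penalty than it can gain in the trace. This is \eqref{idea}, and it leads to the
following result.

\begin{theorem}\label{det}
If $\eta<\frac{\gamma}{4}\min(1,\lambda)$, then $F$ has exactly one minimizer
$\hat\Theta$ over the symmetric matrices. It belongs to $\cM$, and
$\|\hat\Theta-\Theta^*\|_\infty\leqslant2\kappa_\Gamma\lambda$.
\end{theorem}

\section{Asymptotic properties}\label{s4}

It remains to bound $\eta$. For $\tau>2$, write $L:=\log(6m^2)+\tau\log(p)$.

\begin{lemma}\label{conc}
With probability at least $1-1/p^{\tau-2}$,
\[
\|\hat\Sigma-\Sigma\|_\infty\leqslant\epsilon_n:=\frac{3}{2\sqrt2}\sqrt{\frac Ln}.
\]
\end{lemma}

This is half the bound in Lemma 1 of \citet{tao}. Combining it with
Theorem~\ref{det} gives their main theorem, with an explicit constant.

\begin{theorem}\label{main}
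Let $K:=\kappa_\Sigma\kappa_\Gamma+1$ and $C:=9\sqrt2\,\gamma^{-1}K\kappa_\Gamma^2$,
and suppose $d\geqslant1$. For any $\tau>2$, if
\[
\begin{cases}
n>\max(m^{-2},\gamma^{-2}K^2)\cdot\frac{81}{2}\kappa_\Gamma^2m^4d^2L,\\[2pt]
\lambda=\lambda_n:=\frac{9}{\sqrt2}\gamma^{-1}K\kappa_\Gamma\,m^{5/2}d\sqrt{L/n},
\end{cases}
\]
then with probability at least $1-1/p^{\tau-2}$, the minimizer $\hat\Theta$ exists,
is unique, has no nonzero block outside $\cS$, and obeys
\[
\|\hat\Theta-\Theta^*\|_\infty\leqslant
C\,m^{5/2}d\sqrt{\frac{\log(6m^2)+\tau\log(p)}{n}}.
\]
\end{theorem}

The boundedness assumed by \citet{tao} is needed only to keep $C$ bounded, and the
factor $\gamma^{-1}$ in $C$ is the one in their $\lambda_n$. The condition
$d\geqslant1$ is implicit in their statement, since their estimator requires
$\lambda_n>0$. They also describe $d$ as the largest number of nonzero blocks in a
row, which would count the diagonal block. The proof holds unchanged under that
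reading.

Because $\hat\Theta\in\cM$, the entrywise bound carries over to other norms. For
binary data this recovers their Corollary 3.

\begin{corollary}\label{binary}
Let $m=1$ and $\delta_n:=2\sqrt3\,Cd\sqrt{\tau\log(p)/n}$. Under the conditions of
Theorem~\ref{main}, and with the same probability,
\begin{enumerate}
\item[(i)] $\|\hat\Theta-\Theta^*\|_\infty\leqslant\delta_n$,
\item[(ii)] $\|\hat\Theta-\Theta^*\|_{1,\infty}\leqslant d\,\delta_n$,
\item[(iii)] $\|\hat\Theta-\Theta^*\|_{\mathrm{op}}
\leqslant\min(|\cS|^{1/2},d)\,\delta_n$, where $\|\cdot\|_{\mathrm{op}}$ is the
operator norm.
\end{enumerate}
\end{corollary}

Theorem~\ref{det} is not tied to one tuning parameter, and it allows $d=0$.

\begin{corollary}\label{range}
Suppose $\lambda_0:=3\sqrt2\,\gamma^{-1}\kappa_\Gamma m^2(d+1)\sqrt{L/n}<1$. With
probability at least $1-1/p^{\tau-2}$, the conclusions of Theorem~\ref{det} hold for
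all $\lambda>\lambda_0$ simultaneously.
\end{corollary}

Taking $\lambda=2\lambda_0$ replaces $m^{5/2}$ by $m^2$ in the rate and removes
$\kappa_\Sigma$ from both the hypothesis and the bound.

Compared with \citet{zhang}, our proof needs no estimate of the inverse of a random
matrix and no sample version of $\Upsilon$. Compared with the witness proofs of
\citet{lee} and \citet{lin}, it constructs no subgradient of the penalty, verifies
no dual feasibility, and needs no lemma passing from a dual solution to all primal
solutions. Invertibility of the restricted sample Hessian requires no estimate of
its own either, being the case $B\in\cM$ of Lemma~\ref{residual}. Finally, a witness
proof needs the error bound before it can identify the support. Here the support is
identified first, and the error is bounded only for the estimator itself.

\section*{Supplementary material}

\begin{proof}[\bf Proof of Lemma \ref{defs}]
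Let $u$ be the vector of entries of $\Gamma(A)$ on $[\cS]$. Since $A_{\cS^c}=0$, the
entries of $A$ on $[\cS]$ are $(\Gamma_{[\cS],[\cS]})^{-1}u$, which gives (a). The
entries of $\Gamma(A)$ on $[\cS^c]$ are then $\Upsilon u$, and by the
Cauchy--Schwarz inequality,
\[
|(\Upsilon u)_f|\leqslant
\Big(\sum_{e'\in\cS}\|\Upsilon_{f,[e']}\|_2\Big)\bmax{\Gamma(A)_{\cS}}.
\]
Squaring and summing over $f\in[e]$ gives (b). Each row and column of $A$ has at
most $m(d+1)$ nonzero entries, so
$\|\hat\Gamma(A)-\Gamma(A)\|_\infty\leqslant
m(d+1)\|\hat\Sigma-\Sigma\|_\infty\|A\|_\infty$.
Together with \eqref{norms} and (a), this gives (c).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{residual}]
For any $A\in\cM$ we have $\ip{\hat\Gamma(A)}{B}=0$. Hence, by \eqref{norms} and
Lemma~\ref{defs}(c),
\begin{equation}\label{test}
|\ip{\Gamma(A)}{B}|=|\ip{\Gamma(A)-\hat\Gamma(A)}{B}|
\leqslant\eta\,\|\Gamma(A)_{\cS}\|_\infty\bsum{B}.
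\end{equation}
The choice $A=\Theta^*$, for which $\Gamma(A)=I$, proves the first claim.

For the second, put $x:=\bsum{B_{\cS}}$ and $y:=\bsum{B_{\cS^c}}$. Let $Z\in\cM$ be
$B_{\cS}$ with each nonzero block scaled to unit Frobenius norm. The linear map
$A\mapsto\Gamma(A)_{\cS}$ from $\cM$ to itself is injective by Lemma~\ref{defs}(a),
so some $A\in\cM$ has $\Gamma(A)_{\cS}=Z$. For this $A$, Lemma~\ref{defs}(b) and
\eqref{test} give
\[
x-(1-\gamma)y\leqslant\ip{\Gamma(A)}{B}\leqslant\eta(x+y).
\]
Rearranging, $(1-\frac\gamma2)(y-x)\geqslant(\frac\gamma2-\eta)(x+y)
\geqslant\frac\gamma4(x+y)$. The claim follows since $0<1-\frac\gamma2<1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{det}]
If $B\in\cM\cap\cM^\perp$, then $B_{\cS^c}=0$, and Lemma~\ref{residual} forces
$B=0$. So the positive semidefinite form $Q$ is nondegenerate on $\cM$, and hence
positive definite there. Consequently $F$ is strictly convex and coercive on $\cM$,
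and has a unique minimizer $\hat\Theta$ in $\cM$. Also, by $Q$-orthogonal
projection, every symmetric matrix can be written as $A+B$ with $A\in\cM$ and
$B\in\cM^\perp$.

All blocks in $\cS^c$ are penalized and $A$ vanishes on them, so the triangle
inequality gives $P(A+B)-P(A)\geqslant\bsum{B_{\cS^c}}-\bsum{B_{\cS}}$. By
$Q(A,B)=0$ and Lemma~\ref{residual},
\begin{align*}
F(A+B)-F(A)&=\tfrac12Q(B,B)-\tr(B)+\lambda\{P(A+B)-P(A)\}\\
&\geqslant\Big(\frac{\gamma\lambda}{4}-\eta\Big)\bsum{B}.
\end{align*}
The right side is positive unless $B=0$. Thus $\hat\Theta$ is the unique minimizer
of $F$ over all symmetric matrices.

To bound the error, fix indices $a,b$ and let $H:=e_ae_b^\top+e_be_a^\top$, where
$e_a$ and $e_b$ are coordinate vectors. Along the line $\hat\Theta+tH$, the smooth
part of $F$ has derivative $2(\hat\Gamma(\hat\Theta)-I)_{ab}$ at $t=0$, while
$\lambda P$ changes by at most $2\lambda|t|$. Minimality therefore gives
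$\|\hat\Gamma(\hat\Theta)-I\|_\infty\leqslant\lambda$. Put
\[
r:=\|\Gamma(\hat\Theta-\Theta^*)_{\cS}\|_\infty
=\|\Gamma(\hat\Theta)_{\cS}-I\|_\infty .
\]
By Lemma~\ref{defs}(c) applied to $\hat\Theta$,
\[
r\leqslant\lambda+\|\hat\Gamma(\hat\Theta)-\Gamma(\hat\Theta)\|_\infty
\leqslant\lambda+\eta(1+r)\leqslant\lambda+\frac\lambda4+\frac r4 .
\]
Hence $r\leqslant2\lambda$, and Lemma~\ref{defs}(a) applied to
$\hat\Theta-\Theta^*$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{conc}]
The inequality of \citet{hoeffding} states that
$\Pr(|E_nW-EW|>t)\leqslant2e^{-nt^2/2}$ for $t>0$ and an i.i.d.\ sample of a
variable $W\in[-1,1]$. Let $\xi_a:=2Y_a-1\in\{-1,1\}$, so that $\xi_a^2=1$. Apply
the inequality with $t=\sqrt{2L/n}$ to the variables $\xi_a$ and $\xi_a\xi_b$,
$a<b$, of which there are at most $m^2p^2$. Outside an event of probability at most
$2m^2p^2e^{-L}\leqslant p^{2-\tau}$, all their sample means are within $t$ of their
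expectations. In that case, for all $a,b$,
\[
4|\hat\Sigma_{ab}-\Sigma_{ab}|\leqslant|E_n(\xi_a\xi_b)-E(\xi_a\xi_b)|
+|E_n\xi_a\,E_n\xi_b-E\xi_a\,E\xi_b|\leqslant3t=4\epsilon_n.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Lemma~\ref{defs}(a) with $A=I$ gives $1\leqslant\kappa_\Gamma\kappa_\Sigma$. Hence
$K\geqslant2$ and $d+1\leqslant Kd$. We have
$\lambda_n=6\gamma^{-1}K\kappa_\Gamma m^{5/2}d\,\epsilon_n$, and the condition on
$n$ gives $\lambda_n^2<m$. On the event of Lemma~\ref{conc},
\[
\eta\leqslant\kappa_\Gamma m^2Kd\,\epsilon_n
=\frac\gamma6\cdot\frac{\lambda_n}{\sqrt m}<\frac\gamma4\min(1,\lambda_n).
\]
So Theorem~\ref{det} applies, and
$2\kappa_\Gamma\lambda_n=Cm^{5/2}d\sqrt{L/n}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{binary}]
Since $p\geqslant2$ and $\tau>2$, we have $L\leqslant3\tau\log(p)$. Thus
$\Delta:=\hat\Theta-\Theta^*$ satisfies $\|\Delta\|_\infty\leqslant\delta_n/2$,
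which gives (i). The matrix $\Delta$ has at most $d+1\leqslant2d$ nonzero entries in
each row, which gives (ii). It is symmetric and has at most $|\cS|$ nonzero entries,
so (iii) follows from
$\|\Delta\|_{\mathrm{op}}\leqslant\min(\|\Delta\|_{\mathrm F},\|\Delta\|_{1,\infty})$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{range}]
On the event of Lemma~\ref{conc}, we have
$\eta\leqslant\frac\gamma4\lambda_0<\frac\gamma4\min(1,\lambda)$ for every
$\lambda>\lambda_0$.
\end{proof}

\end{document}
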